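# A short proof of finite penalty adjustment in infeasible constraint-reduced interior-point methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Tits introduced an exact-penalty framework that lets constraint-reduced interior-point methods for linear optimization start from an infeasible point. Their main result is that, for a strictly feasible primal–dual pair whose constraint matrix has full row rank, the penalty parameter is increased only finitely often and the dual iterates converge.

We give a short proof of this result that invokes no outside theorem. A duality-gap identity, evaluated at a strictly feasible dual point, replaces the earlier analysis of limit points. A second identity gives both of the affine-scaling estimates that were previously quoted from the literature. The proof treats the $\ell_1$ and $\ell_\infty$ penalties together. It retains the rank and strict dual feasibility assumptions, but needs the primal problem only to be feasible.

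**Keywords:** linear programming; constraint reduction; exact penalty function; affine scaling; interior-point methods

**AMS Subject Classification:** 90C51; 90C05

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have full row rank, and consider the linear program

$$\min\ c^Tx\quad\text{s.t. } Ax=b,\ x\ge 0, \tag{P}$$

together with its dual

$$\max\ b^Ty\quad\text{s.t. } A^Ty\le c. \tag{D}$$

When $n$ is much larger than $m$, an interior-point method can save work by computing its direction from a small working set of dual constraints. Such *constraint-reduced* methods were analysed in [8,11] for a strictly dual-feasible start. He and Tits [3] removed this restriction by relaxing the constraints, penalizing the relaxation, and raising the penalty parameter whenever one of two tests is met. They call the resulting framework IrPDIP. Their main result [3, Proposition 3.5 and Section 3.4] states that, if (P) and (D) are strictly feasible, every algorithm in the framework raises the parameter only finitely often and produces a convergent dual sequence.

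The proof in [3] first bounds the relaxation variables. Supposing that the parameter diverges, it then shows that these variables tend to zero along a subsequence, and uses strict primal feasibility to bound the dual iterates there. Finally it normalizes the multiplier estimates, passes to a limit, and contradicts positive linear independence of the active constraint gradients. Two estimates are imported: Stewart's bound on scaled pseudo-inverses [7] and an angle condition from Saigal [6]. He [2] extended the approach to convex quadratic programs. Laiu and Tits [4] streamlined and generalized that extension, and theirs is the closest later analysis we know of. It too assumes strict feasibility of both problems, and goes through vanishing of the relaxation variables and boundedness of the iterates on a subsequence [4, Lemma 3.5].

In this paper we show that the limit-point analysis can be omitted. The duality gap directly bounds the multiplier estimates at every iteration where the second test could be met, so that test fails once the parameter is large. We also prove the two imported estimates, by reading one identity in two ways. The outcome, Theorem 3.3, is the full result of He and Tits for both penalties, with strict feasibility of (P) weakened to feasibility.

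Several ingredients are borrowed. The monotone quantity in Lemma 3.1 is that of [3, Lemma 3.2], written so that no differentiation is needed. The gap identity is a form of [3, equation (49)], and bounding multipliers by means of a strictly feasible point is a classical device; see, e.g., [5]. The closing telescoping argument is that of [3,6]. The sources of the affine-scaling estimates are given in Section 2.

Section 2 proves those estimates, and Section 3 states the framework and proves the theorem. Section 4 deduces the application to Mehrotra's predictor–corrector (MPC) method [3, Theorem 4.3]. As in [3], that application uses the feasible-start theory of [11]. It requires a linear independence condition on the penalized problem, which follows from the hypothesis of [3] for the $\ell_1$ penalty but must be assumed for the $\ell_\infty$ penalty. Section 5 concludes.

We write $e$ for a vector of ones and $[v;w]$ for vertical concatenation. Superscripts index components and subscripts index iterations. The $i$th column of $A$ is $a^i$, and $A^Q$ consists of the columns indexed by $Q\subseteq\{1,\dots,n\}$. Unmarked norms are arbitrary but fixed.

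## 2. Two bounds for affine-scaling directions

Both parts of the following lemma are known. Part (i) is due to Dikin [1], Stewart [7] and Todd [9], and part (ii) is found in Tseng and Luo [10] and Saigal [6]. The idea of exploiting the fact that a positive diagonal scaling preserves signs comes from the proofs of (i) in [7,9]. Here it yields both parts at once.

**Lemma 2.1.** *Let $M$ have full row rank. Consider all triples $(D,d,h)$ such that $D$ is diagonal and positive definite and $MDM^Td=h$.*

*(i) There is $C>0$, depending only on $M$, such that $\|DM^Td\|\le C\|h\|$.*

*(ii) There is $\phi>0$, depending only on $M$ and $h$, such that $\|d\|\le\phi\,h^Td$.*

*Proof.* Put $v:=M^Td$. If $h=0$ then $d=0$, so we may restrict attention to $h\neq0$, in which case $v\ne0$. The *pattern* of a triple is the vector of signs ($+$, $-$ or $0$) of $v$. There are finitely many patterns. If $(D,d,h)$ and $(\hat D,\hat d,\hat h)$ have the same pattern, then $Dv$ and $\hat v:=M^T\hat d$ have the same signs, and in particular the same support. Since $MDv=h$,

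$$\sum_i |(Dv)^i|\,|\hat v^i|=(Dv)^TM^T\hat d=h^T\hat d. \tag{1}$$

(i) For each pattern that occurs, fix one triple $(\hat D,\hat d,\hat h)$, and let $\delta$ be the smallest nonzero $|\hat v^i|$. By (1), every triple $(D,d,h)$ with that pattern satisfies $\delta\|Dv\|_1\le h^T\hat d$. Since $\hat d/\delta$ takes finitely many values, (i) follows.

(ii) Consider only triples with the given $h$. For each pattern that occurs among them, fix one triple $(D,d,h)$, and let $\delta$ be the smallest nonzero $|(Dv)^i|$. By (1), every triple $(\hat D,\hat d,h)$ with that pattern satisfies $\delta\|M^T\hat d\|_1\le h^T\hat d$. Since $\delta$ takes finitely many values and $M^T$ is injective, (ii) follows. ∎

## 3. The infeasible constraint-reduced framework

### 3.1 Penalized problem and algorithm statement

Let $B$ be the $n\times n$ identity for the $\ell_1$ penalty, and the single column $e\in\mathbb R^n$ for the $\ell_\infty$ penalty. For $\rho>0$, the penalized problem is

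$$\max\ b^Ty-\rho e^Tz\quad\text{s.t. } A^Ty-Bz\le c,\ z\ge0. \tag{D$_\rho$}$$

Set

$$w:=\begin{bmatrix}y\\ z\end{bmatrix},\qquad h:=\begin{bmatrix}b\\ -\rho e\end{bmatrix},\qquad G:=\begin{bmatrix}A&0\\ -B^T&-I\end{bmatrix},\qquad r:=\begin{bmatrix}c\\ 0\end{bmatrix}-G^Tw.$$

Then (D$_\rho$) maximizes $h^Tw$ subject to $r\ge0$. Its multipliers $\lambda=[x;u]$ are primal feasible when $G\lambda=h$ and $\lambda\ge0$.

Given a working set $Q$, let $G_Q$ be $G$ with the columns indexed by $\{1,\dots,n\}\setminus Q$ replaced by zero. It has full row rank whenever $A^Q$ does. In this notation the iteration of [3] reads as follows.

**Iteration IrPDIP**

*Parameters:* $\theta\in(0,1)$, $\sigma>1$, and positive $\tau,\alpha,\chi,\gamma_1,\dots,\gamma_4$.

*Data:* $w$ with $r>0$; $\lambda>0$; $\rho>0$; $Q$ with $A^Q$ of full row rank.

*Step 1: Search direction.*

(i) With $D:=\operatorname{diag}(\lambda^i/r^i)$, define the affine-scaling direction $d$ and the multiplier estimate $\tilde\lambda=[\tilde x;\tilde u]$ by

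$$G_QDG_Q^Td=h,\qquad \tilde\lambda:=DG_Q^Td. \tag{2}$$

(ii) Choose $\Delta w$ with

$$h^T\Delta w\ge\theta\,h^Td,\qquad\|\Delta w\|\le\tau\|d\|. \tag{3}$$

*Step 2: Updates.*

(i) Set $w_+:=w+t\Delta w$, with $t\in(0,1]$ such that $r_+>0$.

(ii) Choose $\lambda_+>0$ with

$$\|\lambda_+\|\le\max\{\|\lambda\|,\ \alpha\|\tilde\lambda\|,\ \chi\}. \tag{4}$$

(iii) Choose $Q_+$ with $A^{Q_+}$ of full row rank.

(iv) Set $\rho_+:=\sigma\rho$ if

$$\|z_+\|\ge\gamma_1\frac{\|z_0\|}{\rho_0}\,\rho, \tag{5}$$

or if all three of the following hold:

$$\text{(a) }\|d\|\le\gamma_2/\rho,\qquad\text{(b) }\tilde x\ge-\gamma_3e,\qquad\text{(c) }\tilde u^i<\gamma_4\text{ for some }i. \tag{6}$$

Otherwise set $\rho_+:=\rho$. In (6c), $i$ ranges over $Q$ for the $\ell_1$ penalty. For the $\ell_\infty$ penalty, $\tilde u$ is a scalar.

Equations (2) are equations (21) and (38) of [3], with $d=[\Delta y_a;\Delta z_a]$ and with $\tilde x^Q$ extended by zeros. By equivalence of norms, this extension affects at most the value of $\alpha$.

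Three facts follow directly from (2) and (3):

$$G\tilde\lambda=h,\quad\text{i.e.,}\quad A\tilde x=b,\quad \tilde u=\rho e-B^T\tilde x; \tag{7}$$

$$\tilde\lambda^Tr=\lambda^TG_Q^Td; \tag{8}$$

$$h^Tw_+\ge h^Tw. \tag{9}$$

Indeed, (7) holds because $\tilde x$ vanishes outside $Q$, (8) because $Dr=\lambda$, and (9) because $h^Td=d^TG_QDG_Q^Td\ge0$.

### 3.2 Convergence analysis

Fix an infinite sequence generated by Iteration IrPDIP, with either penalty. The sequence $\{\rho_k\}$ is nondecreasing, and either is eventually constant or tends to infinity. We prove one lemma for each of the tests (5) and (6).

**Lemma 3.1.** *If (P) is feasible, then $\{z_k\}$ is bounded and $\{h_k^Tw_k\}$ is bounded above.*

*Proof.* Let $\bar x$ be feasible for (P), and put $\beta:=\|B^T\bar x\|_\infty$. Multiplying $A^Ty_k\le c+Bz_k$ by $\bar x^T$ and using $z_k\ge0$ gives

$$g_k:=c^T\bar x-b^Ty_k+\beta e^Tz_k\ge0.$$

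Hence $h_k^Tw_k\le b^Ty_k\le c^T\bar x+\beta e^Tz_k$, and it suffices to bound $\{z_k\}$.

If $\rho_k$ is eventually constant, then (5) eventually fails, which gives the bound. Otherwise $\rho_k>\beta$ for all large $k$, and for those $k$,

$$e^Tz_{k+1}+\frac{g_{k+1}}{\rho_{k+1}-\beta}\ \le\ e^Tz_{k+1}+\frac{g_{k+1}}{\rho_k-\beta}\ \le\ e^Tz_k+\frac{g_k}{\rho_k-\beta}.$$

The first inequality uses $g_{k+1}\ge0$ and $\rho_{k+1}\ge\rho_k$. The second, multiplied by $\rho_k-\beta$, is (9). Thus the right-hand side is eventually nonincreasing in $k$, and it dominates $e^Tz_k=\|z_k\|_1$. ∎

The next lemma takes the place of the limit-point analysis in [3].

**Lemma 3.2.** *Suppose that (P) is feasible and (D) is strictly feasible. Then $\{\tilde x_k\}$ is bounded on the set $K$ of iterations at which (6a) and (6b) hold.*

*Proof.* Lemma 2.1(i), applied to the finitely many matrices $G_Q$, gives $\|\tilde\lambda_k\|=O(\|h_k\|)=O(\rho_k)$. Since $\{\rho_k\}$ is nondecreasing, (4) then gives

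$$\|\lambda_k\|\le\max\Big\{\|\lambda_0\|,\ \alpha\max_{j<k}\|\tilde\lambda_j\|,\ \chi\Big\}=O(\rho_k). \tag{10}$$

Choose $\bar y$ with $\bar s:=c-A^T\bar y>0$. By (7) and the definition of $r$,

$$\bar s^T\tilde x_k=c^T\tilde x_k-b^T\bar y,\qquad \tilde\lambda_k^Tr_k=c^T\tilde x_k-h_k^Tw_k.$$

Subtracting and using (8), we obtain

$$\bar s^T\tilde x_k=\lambda_k^TG_{Q_k}^Td_k+h_k^Tw_k-b^T\bar y. \tag{11}$$

On $K$, the first term on the right is bounded, by (10) and (6a). The second is bounded above, by Lemma 3.1. In view of (6b), there is therefore a constant $C$ such that

$$\tilde x_k\in\{x:\ x\ge-\gamma_3e,\ \bar s^Tx\le C\}\qquad\text{for all }k\in K.$$

This set is bounded because $\bar s>0$. ∎

The main result now follows.

**Theorem 3.3.** *Suppose that $A$ has full row rank, (P) is feasible, and (D) is strictly feasible. Then, along every sequence generated by the $\ell_1$ or $\ell_\infty$ version of Iteration IrPDIP, the penalty parameter is increased only finitely often, and $\{y_k\}$ and $\{z_k\}$ converge.*

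*Proof.* Suppose $\rho_k\to\infty$. Since $z_0>0$ and $\{z_k\}$ is bounded, test (5) fails for all large $k$. Test (6) fails for $k\notin K$, by the definition of $K$. It also fails for all large $k\in K$, because (7) and Lemma 3.2 then give

$$\tilde u_k=\rho_ke-B^T\tilde x_k\ge\gamma_4e.$$

So $\rho_k$ is eventually constant, a contradiction. This proves the first claim.

Consequently $h_k$ equals a fixed vector $h$ for all large $k$. Apply Lemma 2.1(ii) to this $h$, taking the largest $\phi$ over the finitely many matrices $G_Q$. Together with (3), it gives, for all large $k$,

$$\|w_{k+1}-w_k\|\le t_k\tau\|d_k\|\le t_k\tau\phi\,h^Td_k\le\frac{\tau\phi}{\theta}\,\big(h^Tw_{k+1}-h^Tw_k\big).$$

The right-hand side telescopes, and $\{h^Tw_k\}$ is bounded above by Lemma 3.1. Hence $\sum_k\|w_{k+1}-w_k\|<\infty$, and $\{w_k\}$ converges. ∎

**Remark 3.4.** Strict feasibility of (D) cannot also be weakened to feasibility. Take $A=[1\ \ {-1}]$, $b=0$ and $c=0$, so that (P) is strictly feasible and (D) has feasible set $\{0\}$. Use the $\ell_1$ penalty, the maximum norm, $\sigma=2$ and $\tau=\gamma_2=\gamma_4=1$. Let

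$$\rho_k=2^{k+1},\quad y_k=0,\quad z_k=\rho_k^{-2}e,\quad x_k=e,\quad u_k=\rho_k^{-1}e,\quad Q_k=\{1,2\}.$$

Then (2) gives

$$d_k=-\frac{[0;e]}{\rho_k+1},\qquad\tilde x_k=\frac{\rho_k^2}{\rho_k+1}\,e,\qquad\tilde u_k=\frac{\rho_k}{\rho_k+1}\,e,$$

so (6) holds for every $k$. With $\Delta w_k=d_k$ and $t_k=3(\rho_k+1)/(4\rho_k^2)$, this is a valid run of IrPDIP in which $\rho_k\to\infty$.

## 4. Application to constraint-reduced MPC

Algorithm IrMPC of [3, Section 4] is the instance of IrPDIP whose free choices are made by algorithm rMPC\* of [11]. Once the penalty parameter has reached its final value $\bar\rho$, IrMPC is rMPC\* applied to (D$_{\bar\rho}$). For completeness we derive its convergence from Theorem 3.3, following the argument of [3, Theorem 4.3].

We use the same results on the feasible-start method as [3], namely [11, Theorem 3.8, Proposition 3.9 and Theorem 4.1]. Let rMPC\* be applied, from a strictly feasible point, to a dual-form linear program with nonzero objective and a constraint matrix of full row rank. Suppose that the active constraint gradients are linearly independent at every feasible point and that the dual iterates are bounded. Then:

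- **(F1)** The dual iterates converge to an optimal solution. Along some subsequence, the affine-scaling directions tend to zero and the multiplier estimates tend to the primal solution.
- **(F2)** If the dual solution is unique, the whole sequence of multiplier estimates tends to the primal solution, and the primal–dual iterates converge q-quadratically to the optimal pair.

We therefore need the following condition, which does not depend on $\rho$.

**(LI)** At every feasible point of (D$_\rho$), the gradients of the active constraints are linearly independent.

The hypothesis in [3, Theorem 4.3] is that $\{a^i:(a^i)^Ty=c^i\}$ is linearly independent for every $y\in\mathbb R^m$. For the $\ell_1$ penalty this implies (LI). Indeed, let $G[\xi;\eta]=0$ with $[\xi;\eta]$ supported on the active constraints. Then $A\xi=0$ and $\eta=-\xi$. If $\xi^i\ne0$, both constraints involving $z^i$ are active, so $(a^i)^Ty=c^i$. The hypothesis now forces $\xi=\eta=0$.

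For the $\ell_\infty$ penalty the implication fails. With $A=[1\ \ 2\ \ 3]$ and $c=[0;1;2]$, the hypothesis holds, yet three constraints of (D$_\rho$) are active at $(y,z)=(1,1)\in\mathbb R^2$. For that penalty we assume (LI) itself, which the proof in [3] also uses. We make no claim about it under the printed hypothesis alone.

**Corollary 4.1.** *Under the assumptions of Theorem 3.3 and (LI), the iterates $(y_k,z_k)$ of IrMPC converge to a solution $(y_*,0)$ of (D$_{\bar\rho}$), and $y_*$ solves (D). Problem (D) has a unique multiplier $x_*$ at $y_*$; put $u_*:=\bar\rho e-B^Tx_*$. If $y_*$ is the only solution of (D), then $(\tilde x_k,\tilde u_k)$ tends to $(x_*,u_*)$, the unique multiplier for (D$_{\bar\rho}$), and $(x_k,u_k,y_k,z_k)\to(x_*,u_*,y_*,0)$ q-quadratically.*

*Proof.* By Theorem 3.3, $\rho_k=\bar\rho$ for large $k$, and $w_k$ converges to some $[y_*;z_*]$. By (F1), this limit solves (D$_{\bar\rho}$), and along a subsequence $d_k\to0$ and $\tilde\lambda_k$ tends to an optimal multiplier $[x_*;u_*]\ge0$. By (7), $Ax_*=b$ and $u_*=\bar\rho e-B^Tx_*$.

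Far enough along this subsequence, (6a) and (6b) hold, so (6c) fails. For the $\ell_1$ penalty, (7) also gives $\tilde u_k^i=\bar\rho$ when $i\notin Q_k$. Thus, for either penalty,

$$u_*\ge\min\{\gamma_4,\bar\rho\}\,e>0.$$

By complementary slackness, every solution of (D$_{\bar\rho}$) has $z=0$. Its solutions are therefore exactly the points $[y;0]$ with $y$ optimal for (D), and $x_*$ is a multiplier for (D) at $y_*$.

All the constraints $z\ge0$ are active at $[y_*;0]$, so (LI) implies that the $a^i$ active at $y_*$ are linearly independent. Hence the multipliers of both problems are unique. Finally, if (D) has a unique solution then so does (D$_{\bar\rho}$), and (F2) gives the remaining claims. ∎

## 5. Conclusions

For a feasible primal and a strictly feasible dual, each of the two penalty tests of He and Tits is eventually disabled by a bound independent of the iteration. Weak duality and ascent bound the relaxation variables, and the gap identity (11) bounds the multiplier estimates. Identity (1) supplies all the information needed about affine-scaling directions. The resulting proof of Theorem 3.3 covers both penalties and uses no limit points, active sets or strict primal feasibility.
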